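# Generalization and the Price of Conformalizing a Bayesian Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction (CP) makes a Bayesian predictor reliable even when its model is wrong. The Burnaev–Wasserman programme asks how much this protection costs when the model is right. The known answer is asymptotic and concerns Gaussian linear regression in fixed dimension. This paper gives finite-sample answers for arbitrary priors. With $n$ samples, the mean squared distance between the conformal and Bayesian predictive distribution functions is at most $1/(6(n+1))$ plus twice the drop in generalization error due to the last sample. This is sharp up to the constant in the second term. Averaged over reliability levels, the expected size of the conformal set equals that of the optimal Bayesian set trained on one sample fewer. For kernel ridge regression, we prove a finite-sample $n^{-1/2}$ bound without smoothness assumptions, and we extend the limit theorem of Burnaev and Vovk.

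## I. Introduction

*Context and motivation*: A Bayesian prediction set has its nominal coverage only under the assumed model. Full CP recalibrates it so that coverage holds for all exchangeable data [2], [5]. The *Burnaev–Wasserman programme* [2, Sec. 2.5] asks whether the recalibrated set stays close to the Bayesian one when the model is correct.

Burnaev and Vovk [3] showed that, for ridge regression in fixed dimension, the endpoints of the two intervals differ by an asymptotically Gaussian amount of order $n^{-1/2}$. They left open both a non-asymptotic counterpart and the extension to kernel ridge regression. Burnaev and Nazarov [4] supported the extension by experiments and posed its proof as a research problem. This paper settles both questions, the first for general priors.

*Related work*: The result of [3] was extended to least-squares predictive distributions in [6], again in fixed dimension. The kernel algorithm was developed in [7], and Dirichlet priors were recently studied by simulation [8]. Hoff [9] proved that the posterior predictive density is the Bayes-optimal conformity score; see [10] for its computation. That result compares procedures having frequentist coverage with one another, and does not quantify their distance from the Bayesian set. General frequentist analyses of full CP rest on stability or consistency assumptions [11], [12].

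Our starting point is the idea of Zecchin, Park, Simeone and Hellström [1], who build on [13]. They express the informativeness of inductive CP through the cumulative distribution function (c.d.f.) of the scores. They then control the training c.d.f., uniformly over thresholds, by an information-theoretic generalization bound.

We apply this idea to the leave-one-out scores of full CP, which are dependent [14]. The bound used in [1] involves the information that the whole data set carries about the model. Here only the information that *one sample carries about another* enters, which gives parametric rates for nonparametric priors. The second-moment expansion in our Lemma 1 follows classical analyses of leave-one-out estimates [15].

*Main contributions and organization*: Section II sets up the problem. Section III bounds the price of conformalizing for general priors, in terms of predictive distributions (Theorem 1) and set size (Theorem 2). Section IV treats classification and kernel ridge regression (Theorems 3 and 4). Section V concludes, and the Appendix contains the proofs.

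## II. Problem Definition

### A. Bayesian Model and Generalization Error

A parameter $\theta$, possibly infinite-dimensional, is drawn from a prior $\pi$. Given $\theta$, the samples $Z_i=(X_i,Y_i)$ are i.i.d., with $X_i\sim P_X$ and $Y_i\sim P_\theta(\cdot|X_i)$. The law $P_X$ does not depend on $\theta$, and all spaces are standard Borel. Probabilities and expectations refer to this joint model.

Write $N=n+1\ge2$. The data set is $\mathcal D=(Z_1,\dots,Z_n)$ and the test sample is $Z_N$. We write $Z_{-i}$ for the $N$ samples with $Z_i$ removed. The posterior predictive c.d.f. and density given a data set $S$ are $F(y|x,S)$ and $p(y|x,S)$, taken symmetric in $S$.

The generalization error is measured by the expected excess log-loss $\mathcal E_n=I(\theta;Y_N|X_N,\mathcal D)$ [16]. Our bounds depend on

$$J_n=I(Y_N;Z_n\mid X_N,Z_1,\dots,Z_{n-1}).$$

If $\mathcal E_0=I(\theta;Y_1|X_1)$ is finite, the chain rule gives

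$$J_n=\mathcal E_{n-1}-\mathcal E_n,\qquad \sum_{n\ge1}J_n\le\mathcal E_0. \tag{1}$$

### B. Conformalized Bayesian Predictors

For a candidate label $y$, replace $Y_N$ by $y$ and compute the scores $A_i^y=A(Z_i;Z_{-i})$, $i\le N$, where $A$ is symmetric in its second argument. With an independent $\tau$ uniform on $[0,1]$, set

$$\Pi(y)=\frac{\#\{i:A_i^y<A_N^y\}+\tau\,\#\{i:A_i^y=A_N^y\}}{N}.$$

The variable $\Pi(Y_N)$ is uniform under every exchangeable law [2]. The CP sets below therefore have coverage $1-\alpha$ whether or not the model holds. We consider two scores.

**Assumption 1** (c.d.f. score). The labels are real, the predictive c.d.f.s given $n-1$ and $n$ samples are almost surely continuous, and $A((x,y);S)=F(y|x,S)$.

In this case we compare

$$\mathcal C^{\rm CP}_\alpha=\{y:\alpha/2<\Pi(y)\le1-\alpha/2\}$$

with the equal-tailed credible interval $\mathcal C_\alpha^{\rm B}$, obtained by replacing $\Pi(y)$ with $F(y|X_N,\mathcal D)$.

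**Assumption 2** (density score). The laws $P_\theta(\cdot|x)$ have densities $p_\theta$ with respect to a $\sigma$-finite measure $\mu$ on the label space $\mathcal Y$. The marginal likelihood $m(S)=\int\prod_{(x,y)\in S}p_\theta(y|x)\,\pi(d\theta)$ is positive and finite for every finite $S$. The score is $A((x,y);S)=p(y|x,S)$.

In this case the CP set is $\Gamma_\alpha^{\rm CP}=\{y:\Pi(y)>\alpha\}$. Its Bayesian counterpart is $\Gamma_\alpha^{\rm B}=\{y:\Pi^{\rm B}(y)>\alpha\}$, where

$$\Pi^{\rm B}(y)=\Pr[A'<a\mid\mathcal D]+\tau\Pr[A'=a\mid\mathcal D]\quad\text{at }a=p(y|X_N,\mathcal D),$$

and $A'=p(Y'|X',\mathcal D)$ for a fresh sample $(X',Y')$.

The set $\Gamma^{\rm B}_\alpha$ has coverage exactly $1-\alpha$ given $\mathcal D$. By the Neyman–Pearson lemma, it has the smallest expected size among predictors with this property. In particular, it is on average no larger than any credible set of level $1-\alpha$.

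### C. The Price of Conformalizing

Under Assumption 1, we measure the price by

$$W_n=\mathbb E\big[(\Pi(Y_N)-F(Y_N|X_N,\mathcal D))^2\big],\qquad d_n(\alpha)=\Pr\big[Y_N\in\mathcal C_\alpha^{\rm CP}\,\triangle\,\mathcal C_\alpha^{\rm B}\big].$$

The first is the expected Cramér–von Mises discrepancy between the two predictive distributions. The second is the expected posterior mass on which the two sets disagree. It also bounds the mean deviation from $1-\alpha$ of the coverage of $\mathcal C^{\rm CP}_\alpha$ given $\mathcal D$ and $X_N$.

Under Assumption 2, we write $|\Gamma|=\mu(\Gamma)$ and compare the inefficiencies $\Lambda_n^{\rm CP}(\alpha)=\mathbb E|\Gamma_\alpha^{\rm CP}|$ and $\Lambda_n^{\rm B}(\alpha)=\mathbb E|\Gamma_\alpha^{\rm B}|$.

## III. Price of Conformalizing and Generalization

### A. Main Results

**Theorem 1.** *Under Assumption 1, for every prior, every $n\ge1$ and every $\alpha\in(0,1)$,*

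$$W_n\le\frac1{6N}+2J_n,\qquad d_n(\alpha)^2\le\frac{\alpha(2-\alpha)}N+12J_n^{2/3}. \tag{2}$$

*Moreover, $\int_0^1d_n(\alpha)^2\,d\alpha\le4W_n$.*

Neither term in the bound on $W_n$ can be avoided, by CP or by any other exactly valid method.

**Proposition 1.** *For a point-mass prior satisfying Assumption 1, $W_n=1/(6N)$. For every $n\ge1$ and every integer $r\ge4$, there is a model satisfying Assumption 1 with*

$$\frac1{2r}\le J_n\le\frac2r,\qquad W_n\ge\frac1{6N}+\frac{J_n}{264}.$$

*Replacing $\Pi(Y_N)$ by any statistic that is uniform under all exchangeable laws cannot decrease $W_n$.*

For set size, the price averaged over levels can be computed exactly.

**Theorem 2.** *Under Assumption 2, for every prior and every $n\ge1$,*

$$\frac1n\sum_{j=1}^n\Lambda_n^{\rm CP}\Big(\frac jN\Big)=\int_0^1\Lambda_{n-1}^{\rm B}(\alpha)\,d\alpha. \tag{3}$$

*If $|\mathcal Y|<\infty$, then for every $\alpha\in(0,1)$,*

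$$\frac{\Lambda_n^{\rm CP}(\alpha)-\Lambda_n^{\rm B}(\alpha)}{|\mathcal Y|}\le\frac1{\alpha^{3/2}}\left(\frac{22}{\sqrt N}+102\sqrt{J_n}\,\log_2N\right). \tag{4}$$

### B. Discussion

The levels $j/N$ are the nontrivial levels that $N$ ranks can resolve, and averaging over levels corresponds to the S criterion of [2, Sec. 3.1]. By (3), distribution-free validity costs exactly one sample under this average, whatever the prior.

Bounds (2) and (4) depend on the *slope* of the learning curve $\mathcal E_n$. Suppose that $J_n=O(n^{-1-\gamma})$, as for a learning curve decaying regularly like $n^{-\gamma}$. Then $W_n\le(1+o(1))/(6n)$ and the excess size in (4) is at most $O(n^{-1/2})$, however small $\gamma>0$ is.

Regular decay is not needed for most sample sizes. If $\mathcal E_0<\infty$ and Assumption 1 holds for all $n$, then (1) and (2) give $W_n\to0$, $d_n(\alpha)\to0$, and

$$\sum_{n\le n_0}W_n\le\tfrac16\log(n_0+1)+2\mathcal E_0 .$$

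Furthermore, Kronecker's lemma and (1) give $n_0^{-1}\sum_{n\le n_0}nJ_n\to0$. Hence $nJ_n\to0$ along a set of sample sizes of density one, and along this set $W_n\le(1+o(1))/(6n)$.

## IV. Examples

### A. Multi-class Classification

*1) Evaluating the bounds*: For finite $\mathcal Y$ with counting measure, $\mathcal E_0\le\log|\mathcal Y|$. For every prior satisfying Assumption 2, the right side of (4) is therefore $o(n^{-1/2}\log n)$ along a set of density one.

The level-averaged price is smaller still. Subtract $\int\Lambda_n^{\rm B}$ from both sides of (3) and sum over $n$. The sum telescopes, so the total excess up to any horizon is at most $\int\Lambda_0^{\rm B}\le|\mathcal Y|/2$.

*2) Tightness*: Take two labels with known probabilities $1-\alpha$ and $\alpha<1/2$. Then $\Lambda_n^{\rm B}(\alpha)=1$. With $B\sim{\rm Bin}(N,\alpha)$, formula (9) in the Appendix gives

$$\Lambda_n^{\rm CP}(\alpha)=1+\frac{1-2\alpha}{\alpha(1-\alpha)}\,\mathbb E\Big(\frac BN-\alpha\Big)_+=1+\Theta(N^{-1/2}).$$

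The rate $N^{-1/2}$ in (4) is thus optimal.

### B. Kernel Ridge Regression

Let $Y_i=\theta(X_i)+\sigma\xi_i$, where $\sigma>0$, the $\xi_i$ are independent standard normal variables, and $\theta$ is a centered Gaussian process with kernel $k$. We assume only that $k(x,x')=\sum_j\psi_j(x)\psi_j(x')$ for countably many measurable $\psi_j$, and that $\mathbb E\,k(X,X)<\infty$.

The posterior mean $\hat\theta_n$ is the kernel ridge regression estimate. Its normalized generalization error is

$$\varepsilon_n=\mathbb E\big[(\hat\theta_n(X_N)-\theta(X_N))^2\big]/\sigma^2\le\mathbb E\,k(X,X)/\sigma^2.$$

The c.d.f. score is an increasing function of the studentized residual, so $\Pi$ is the predictor of [7].

*1) Finite-sample bound*: Gaussianity yields the rate $n^{-1/2}$ at every level and sample size.

**Theorem 3.** *For every such model, every $n\ge1$ and every $\alpha\in(0,1)$,*

$$W_n\le\frac{1+\varepsilon_n}{6N},\qquad d_n(\alpha)\le\sqrt{\frac{\alpha(2-\alpha)(1+\varepsilon_n)}{N}}.$$

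Consistency is not required. For example, the theorem covers ridge regression with any number of features and bounded signal-to-noise ratio.

*2) Limit law of the endpoints*: Let $\Phi$ and $\phi$ be the standard normal c.d.f. and density. Fix $t\in(0,1)$ and put $z=\Phi^{-1}(t)$. Let $B_t$ be the $t$-quantile of $F(\cdot|X_N,\mathcal D)$, and let $C_t=\sup\{y:\Pi(y)\le t\}$. The interval endpoints correspond to $t=\alpha/2$ and $t=1-\alpha/2$. With $K$ the kernel matrix of all $N$ inputs, define

$$m_n=N^{-1}\mathbf 1^\top K(K+\sigma^2I)^{-1}\mathbf 1\in[0,1].$$

**Theorem 4.** *(a) If $\varepsilon_n\to0$, where the model may depend on $n$, then*

$$\frac{\sqrt n\,(C_t-B_t)}{\sigma\sqrt{t(1-t)/\phi(z)^2-m_n}}\ \Longrightarrow\ \mathcal N(0,1). \tag{5}$$

*The condition $\varepsilon_n\to0$ holds for every fixed model.*

*(b) Suppose the scores are instead the ordinary residuals of the fit to all $N$ samples, as in [3]. Then (5) holds if $\varepsilon_n=o(n^{-1/2})$. For every $\gamma\in(0,1/2)$, it fails for some fixed model with $\varepsilon_n=O(n^{-\gamma})$.*

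For a linear kernel with $\mathbb E[XX^\top]$ nonsingular, the law of large numbers gives $m_n\to\mathbb E[X]^\top\mathbb E[XX^\top]^{-1}\mathbb E[X]$. This recovers the variance in [3]. (That paper also allows non-Gaussian weight vectors, which we do not.)

In general, $N(1-m_n)$ is the minimum of $\sum_i(1-h(X_i))^2+\sigma^2\|h\|^2$ over the reproducing kernel Hilbert space. For a fixed model, $m_n\to1$ whenever that space is dense in $L^2(P_X)$.

Part (b) shows that studentization, which is immaterial in fixed dimension, can be necessary for rough kernels. A related threshold occurs for residual empirical processes in linear models of growing dimension [17].

## V. Conclusion

The price of conformalizing a correct Bayesian model is governed by the slope of its learning curve. Averaged over levels, it equals one sample. These results give a non-asymptotic theory for general priors and extend the theorem of [3] to kernels. Two refinements remain open: whether the exponent $2/3$ in (2) is optimal, and whether the logarithm in (4) is needed.

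## Appendix

### A. Two Lemmas

Write $S_0=(Z_3,\dots,Z_N)$. By exchangeability, $J_n$ is the expected Kullback–Leibler (KL) divergence of the predictive law of $Y_1$ given $(X_1,Z_{-1})$ from that given $(X_1,S_0)$.

**Lemma 1.** *Let $f$ and $g$ be bounded, with $f$ symmetric in its second argument. Suppose that $f_i=f(Z_i;Z_{-i})$ satisfies $\mathbb E[f_i|Z_{-i}]=0$. For $i=1,2$, put $g_i=g(Z_i;S_0)$ and $\Delta_i=f_i-g_i$. Then*

$$\mathbb E\Big(\frac1N\sum_{i=1}^Nf_i\Big)^2=\frac{\mathbb Ef_1^2}N+\frac nN\mathbb E[f_1f_2]\le\frac{\mathbb Ef_1^2}N+\frac nN\,\mathbb E[\Delta_1\Delta_2].$$

*Proof.* The equality follows from exchangeability. Since $g_2$ is a function of $Z_{-1}$, we have $\mathbb E[f_1g_2]=0$, and likewise $\mathbb E[f_2g_1]=0$. Thus $\mathbb E[\Delta_1\Delta_2]=\mathbb E[f_1f_2]+\mathbb E[g_1g_2]$. The last term is nonnegative because $g_1$ and $g_2$ are i.i.d. given $(\theta,S_0)$. ∎

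**Lemma 2.** *Let $A_i$ be the scores at $y=Y_N$, and let $\hat G$ be their empirical c.d.f. Given the multiset of the $N$ samples, $Q=\Pi(Y_N)$ is uniform and $A_N=\hat G^{-1}(Q)$ almost surely.*

*Proof.* Given the multiset, $A_N$ has c.d.f. $\hat G$. Given also $A_N$, the variable $Q$ is uniform between $\hat G(A_N-)$ and $\hat G(A_N)$. ∎

### B. Proof of Theorem 1

*Reduction to the empirical c.d.f.* The scores are $U_i=F(Y_i|X_i,Z_{-i})$. Each $U_i$ is uniform and independent of $(X_i,Z_{-i})$. Put $\omega(t)=\mathbb E(\hat G(t)-t)^2$.

By Lemma 2, $U_N\le t$ if and only if $Q\le\hat G(t)$. The indicators $\mathbb 1\{Q\le t\}$ and $\mathbb 1\{U_N\le t\}$ therefore differ with probability $\mathbb E|\hat G(t)-t|$. Also,

$$(Q-U_N)^2=2\int_0^1|Q-t|\,\big|\mathbb 1\{Q\le t\}-\mathbb 1\{Q\le\hat G(t)\}\big|\,dt.$$

Averaging over $Q$ given the multiset, we obtain

$$W_n=\int_0^1\omega(t)\,dt,\qquad d_n(\alpha)\le\sqrt{\omega(\alpha/2)}+\sqrt{\omega(1-\alpha/2)}. \tag{6}$$

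In particular, $\int d_n^2\le4W_n$.

*Bounding $\omega$.* Let $V_i=F(Y_i|X_i,S_0)$ for $i=1,2$; these variables are uniform. Apply Lemma 1 with $f_i=\mathbb 1\{U_i\le t\}-t$ and $g_i=\mathbb 1\{V_i\le t\}-t$. Define

$$\kappa_i=\sup_y|F(y|X_i,Z_{-i})-F(y|X_i,S_0)|.$$

Then $|U_i-V_i|\le\kappa_i$, and Pinsker's inequality gives $\mathbb E\kappa_i^2\le J_n/2$.

We have $\Delta_1\Delta_2\le\mathbb 1\{\Delta_1=\Delta_2\ne0\}$. Suppose that $\Delta_1=\Delta_2\neq0$ and $\kappa_2\le\kappa_1$. Then $t$ lies between $U_2$ and $V_2$, so $|V_2-t|\le\kappa_1$. There are two cases.

- If $V_2>t$, then $\Delta_1=\Delta_2=1$, which forces $U_1\in(t-\kappa_1,t]$.
- If $V_2\le t$, then $\Delta_1=\Delta_2=-1$, which forces $U_1\in(t,t+\kappa_1]$.

Both $V_2$ and $\kappa_1$ are functions of $(X_1,Z_{-1})$, of which $U_1$ is independent. The event thus has probability at most $\mathbb E[\kappa_1\mathbb 1\{|V_2-t|\le\kappa_1\}]$. The case $\kappa_1\le\kappa_2$ is symmetric, so

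$$\omega(t)\le\frac{t(1-t)}N+2\,\mathbb E\big[\kappa_1\mathbb 1\{|V_2-t|\le\kappa_1\}\big]. \tag{7}$$

Integrating over $t$ gives $W_n\le1/(6N)+4\mathbb E\kappa_1^2\le1/(6N)+2J_n$.

For fixed $t$ and any $\delta>0$, the variable in brackets in (7) is at most $\kappa_1^2/\delta+\delta\mathbb 1\{|V_2-t|\le\delta\}$. The last term of (7) is hence at most $J_n/\delta+4\delta^2$. Optimizing, with $\delta=J_n^{1/3}/2$, gives $\omega(t)\le t(1-t)/N+3J_n^{2/3}$. Substituting into (6) completes the proof. ∎

### C. Proof of Theorem 2

*The identity.* Fix $i\le n$, let $\mathcal D_{-i}$ be $\mathcal D$ without $Z_i$, and put $z'=(X_N,y)$. Bayes' rule gives $A_i^y=m(\mathcal D,z')/m(\mathcal D_{-i},z')$ and $A_N^y=m(\mathcal D,z')/m(\mathcal D)$. Therefore

$$\frac{A_i^y}{A_N^y}=\frac{m(\mathcal D)}{m(\mathcal D_{-i},z')}=\frac{p(Y_i|X_i,\mathcal D_{-i})}{p(y|X_N,\mathcal D_{-i})}. \tag{8}$$

Full CP thus makes exactly the comparisons of the jackknife+ [18] with this score.

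Let $h(a,b)=\mathbb 1\{a<b\}+\frac12\mathbb 1\{a=b\}$. Almost surely, $\sum_{j=1}^n\mathbb 1\{\Pi(y)>j/N\}=\lfloor N\Pi(y)\rfloor$. Its average over $\tau$ is $\sum_{i\le n}h(A_i^y,A_N^y)$. By (8) and exchangeability,

$$\frac1n\sum_{j=1}^n\Pr\big[y\in\Gamma^{\rm CP}_{j/N}\big]=\mathbb E\,h\big(p(Y_n|X_n,\mathcal D_{-n}),\,p(y|X_N,\mathcal D_{-n})\big).$$

Given $(\mathcal D_{-n},X_N)$, the sample $Z_n$ is a fresh draw from the posterior predictive law. The right side is therefore $\mathbb E\,\Pi^{\rm B}(y)=\int_0^1\Pr[y\in\Gamma_\alpha^{\rm B}]\,d\alpha$ for the Bayesian predictor trained on $n-1$ samples. Integrating over $y$ proves (3).

*The fixed-level bound.* Rescale $\mu$ so that $|\mathcal Y|=1$. We may assume $J_n<\infty$ and $\alpha N\ge2$, since otherwise (4) is trivial.

*Step 1: size in terms of the scores.* Let $w_i=1/p(Y_i|X_i,Z_{-i})$, so that $\mathbb E[w_i|Z_{-i}]=1$. Let $q$ be the empirical quantile function of $w_1,\dots,w_N$, and put $\hat w=q(1-\alpha)$. A change of measure gives $\Lambda_n^{\rm CP}(\alpha)=\mathbb E[w_N\mathbb 1\{Q>\alpha\}]$. By Lemma 2, the conditional expectation of $w_N\mathbb 1\{Q>\alpha\}$ given the multiset is

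$$\int_0^{1-\alpha}q(u)\,du=\frac1N\sum_i\min(w_i,\hat w)-\alpha\hat w. \tag{9}$$

Let $\beta_i$ be the expected size, given $Z_{-i}$, of the Bayesian set $\Gamma$ trained on $Z_{-i}$. For every $t\ge0$,

$$w_i\mathbb 1\{Y_i\in\Gamma\}\ge\min(w_i,t)-t\,\mathbb 1\{Y_i\notin\Gamma\}.$$

Hence $\beta_i\ge\mathbb E[\min(w_i,t)|Z_{-i}]-\alpha t$ for all $t$ simultaneously. It follows that (9) is at most $N^{-1}\sum_i\beta_i+H(\hat w)$, where

$$H(t)=\frac1N\sum_i\big(\min(w_i,t)-\mathbb E[\min(w_i,t)|Z_{-i}]\big).$$

Set $T=2/\alpha$. Splitting according to whether $\hat w\le T$, we obtain, for any $R>0$,

$$\Lambda_n^{\rm CP}(\alpha)-\Lambda_n^{\rm B}(\alpha)\le\mathbb E\sup_{t\le T}|H(t)|+R\Pr[\hat w>T]+\mathbb E\big[w_N\mathbb 1\{Q>\alpha,\,w_N>R\}\big]. \tag{10}$$

*Step 2: uniform deviation of $H$.* Partition $[0,T]$ into $2^l$ equal intervals. For such an interval $I=[a,b]$, let $H(I)=H(b)-H(a)$ and $h_I(w)=\min(w,b)-\min(w,a)$.

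Write $p=p(\cdot|\cdot,Z_{-1})$, $p'=p(\cdot|\cdot,S_0)$ and $w_i'=1/p'(Y_i|X_i)$. Apply Lemma 1 with

$$f_i=h_I(w_i)-\mathbb E[h_I(w_i)|Z_{-i}],\qquad g_i=h_I(w'_i)-\mathbb E[h_I(w_i')|S_0].$$

The functions $h_I$ are nonnegative and nondecreasing, and they sum to $\min(\cdot,T)$. With $\chi=|\min(w_1,T)-\min(w_1',T)|$, this gives

$$\sum_I|\Delta_1|\le\chi+\mathbb E[\chi|Z_{-1}]+T\|p-p'\|_{L^1(P_X\times\mu)}.$$

With $u=w_1/w_1'$, we have $\chi\le T(1-\min(u,1/u))\le2T|1-\sqrt u|$. Since $\int(\sqrt p-\sqrt{p'})^2$ is at most the KL divergence, $\mathbb E\chi^2\le4T^2J_n$. Pinsker's inequality gives $\mathbb E\|p-p'\|_{L^1}^2\le2J_n$. Hence $\mathbb E(\sum_I|\Delta_1|)^2\le36T^2J_n$.

Using $\mathbb E[\Delta_1\Delta_2]\le\mathbb E\Delta_1^2$ and $|f_1|\le T2^{-l}$, Lemma 1 yields

$$\sum_I\mathbb EH(I)^2\le T^2\big(2^{-l}/N+36J_n\big). \tag{11}$$

The function $H$ is 1-Lipschitz and $H(0)=0$. Let $L=\lceil\frac12\log_2N\rceil$, so that $L+1\le2\log_2N$. Each interval $[0,jT2^{-L}]$ is a union of at most one interval from each level $l\le L$. Consequently,

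$$\mathbb E\sup_{t\le T}|H(t)|\le T2^{-L}+T\sum_{l=0}^L\Big(\frac{2^{-l/2}}{\sqrt N}+6\sqrt{J_n}\Big)\le\frac1\alpha\Big(\frac9{\sqrt N}+24\sqrt{J_n}\log_2N\Big). \tag{12}$$

*Step 3: the remaining terms.* Put $\eta^2=1/N+36J_n$. If $\hat w>T$, then at least a fraction $\alpha$ of the $w_i$ exceed $T$, so $H(T)\ge\alpha T-1=1$. By (11) with $l=0$, we get $\Pr[\hat w>T]\le4\eta^2/\alpha^2$.

The last term of (10) equals $\int\Pr[\Pi(y)>\alpha,\ p(y|X_N,\mathcal D)<1/R]\,\mu(dy)$. The event $\Pi(y)>\alpha$ requires $A_i^y\le A_N^y$ for at least $\alpha N-1\ge\alpha N/2$ indices $i\le n$. By Markov's inequality and (8), the term is at most

$$\frac2\alpha\int\Pr\big[p(Y_n|X_n,\mathcal D_{-n})\le p(y|X_N,\mathcal D_{-n}),\ p(y|X_N,\mathcal D)<1/R\big]\,\mu(dy).$$

Split the event inside the integral into two parts.

- If $p(y|X_N,\mathcal D_{-n})\le4/R$, then $p(Y_n|X_n,\mathcal D_{-n})\le4/R$. This has probability at most $4/R$.
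- Otherwise, $\big(\sqrt{p(y|X_N,\mathcal D_{-n})}-\sqrt{p(y|X_N,\mathcal D)}\big)^2>1/R$. The expected $\mu$-measure of such $y$ is at most $RJ_n$.

The last two terms of (10) thus sum to at most $5R\eta^2/\alpha^2+8/(R\alpha)$. For $R=\sqrt\alpha/\eta$, this equals $13\eta/\alpha^{3/2}$. Combining it with (12) and $\eta\le N^{-1/2}+6\sqrt{J_n}$ proves (4). ∎

### D. Proofs of Proposition 1 and Theorem 3

We use Mehler's formula. If $e,e'$ are jointly Gaussian standard normal variables with correlation $\rho$, the orthonormal Hermite polynomials satisfy $\mathbb E[\mathsf h_l(e)\mathsf h_{l'}(e')]=\rho^l\mathbb 1\{l=l'\}$. Expand

$$\mathbb 1\{e\le z\}-\Phi(z)=\sum_{l\ge1}c_l\mathsf h_l(e)=-\phi(z)e+r_z(e). \tag{13}$$

Here $c_2^2=z^2\phi(z)^2/2$, and ${\rm Var}\,r_z=\Phi(z)(1-\Phi(z))-\phi(z)^2\in(0,1/4]$. The variable $r_z(e)$ is uncorrelated with $e'$, and $|\mathbb E[r_z(e)r_z(e')]|\le\rho^2\,{\rm Var}\,r_z$.

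*Proof of Proposition 1.* For a point-mass prior the $U_i$ are independent, and (6) gives $W_n=1/(6N)$.

Next, let $\theta$ and the $X_i$ be independent standard Gaussian vectors in dimension $n-1+r$, and let $Y_i=\theta^\top X_i$. Given $S_0$, the posterior is standard Gaussian on an affine subspace of dimension $r$. Given also $X_1,X_2$, the pair $(Y_1,Y_2)$ is Gaussian. Its correlation $\varrho$ is the cosine of the angle between two independent uniform directions in $\mathbb R^r$.

Thus $\varrho$ is symmetric, $\varrho^2\sim{\rm Beta}(\frac12,\frac{r-1}2)$, and $J_n=-\frac12\mathbb E\log(1-\varrho^2)$. It follows that

$$\frac1{2r}=\frac12\mathbb E\varrho^2\le J_n\le\frac12\mathbb E\frac{\varrho^2}{1-\varrho^2}=\frac1{2(r-3)}\le\frac2r.$$

Conditionally, $\Phi^{-1}(U_1)$ and $\Phi^{-1}(U_2)$ are jointly Gaussian and standard normal with correlation $-\varrho$. For $f_i=\mathbb 1\{U_i\le t\}-t$ and $t=\Phi(z)$, Mehler's formula gives

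$$\mathbb E[f_1f_2]=\sum_lc_l^2\,\mathbb E(-\varrho)^l\ge c_2^2/r.$$

Moreover, $\int_0^1c_2^2\,dt=\frac12\int z^2\phi(z)^3dz=1/(12\sqrt3\,\pi)>1/66$. By (6) and the equality in Lemma 1, $W_n-1/(6N)\ge1/(132r)\ge J_n/264$.

Finally, a statistic that is uniform under all exchangeable laws is uniform given any multiset, because a random ordering of that multiset is exchangeable. Given the multiset, $U_N$ has c.d.f. $\hat G$. The monotone coupling of Lemma 2 minimizes mean squared distance among all couplings of these two laws. ∎

*Proof of Theorem 3.* Rescale so that $\sigma=1$, and condition on the inputs. Let $\mathbf Y$ be the vector of labels and $M=(K+I)^{-1}$, so that $0\prec M\preceq I$.

The Gaussian conditioning formulas give $1/M_{ii}=1+v_i$, where $v_i$ is the posterior variance of $\theta(X_i)$ given $Z_{-i}$. Averaged over the inputs, $\mathbb Ev_i=\varepsilon_n$. The same formulas give $U_i=\Phi(e_i)$ with $e_i=(M\mathbf Y)_i/\sqrt{M_{ii}}$. The $e_i$ are jointly Gaussian and standard normal, with correlations $\rho_{ij}=M_{ij}/\sqrt{M_{ii}M_{jj}}$.

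Since $M^2\preceq M$,

$$\sum_{j\ne i}M_{ij}^2\le M_{ii}-M_{ii}^2=M_{ii}^2v_i. \tag{14}$$

Let $b_i=\sqrt{1+v_i}$ and $\bar v=N^{-1}\sum_iv_i$. Using $2/(M_{ii}M_{jj})\le M_{ii}^{-2}+M_{jj}^{-2}$ and $M\preceq I$, we obtain

$$\sum_{i\ne j}\rho_{ij}^2\le N\bar v,\qquad\sum_{i,j}\rho_{ij}=b^\top Mb\le N(1+\bar v). \tag{15}$$

By (13), with $t=\Phi(z)$,

$${\rm Var}\sum_i\mathbb 1\{e_i\le z\}\le\phi(z)^2\sum_{i,j}\rho_{ij}+{\rm Var}\,r_z\sum_{i,j}\rho_{ij}^2\le Nt(1-t)(1+\bar v).$$

Averaging over the inputs gives

$$\omega(t)\le t(1-t)(1+\varepsilon_n)/N, \tag{16}$$

and (6) completes the proof. ∎

### E. Proof of Theorem 4

Keep the preceding notation and put $\lambda^2=\sum_{i\le n}\rho_{iN}^2$. By (15) and exchangeability, $\mathbb E\lambda^2\le\varepsilon_n$. By Markov's inequality, it suffices to prove (5) along every deterministic sequence of inputs with $\bar v,v_N,\lambda\to0$. For the positive claim in (b), we may also assume $\sqrt N(\bar v+v_N)\to0$.

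Let $V=t(1-t)-\phi(z)^2m_n$, which lies in $[{\rm Var}\,r_z,1/4]$. Fix $u\in\mathbb R$ and define

$$s=z+\frac{u\sqrt V}{\phi(z)\sqrt N},\qquad y_s=\hat\theta_n(X_N)+s\,b_N.$$

*Step 1: replacing the candidate label by the true label.* At the candidate $y_s$, the studentized test residual is $s$. The other studentized residuals are $\zeta_i+\rho_{iN}s$, where $\zeta_i=e_i-\rho_{iN}e_N$ has law $\mathcal N(0,1-\rho_{iN}^2)$ and is independent of $e_N$. Since $|\rho_{iN}|<1$, the function $\Pi$ is nondecreasing, and ties at $y_s$ have probability zero.

The indicators $\mathbb 1\{\zeta_i+\rho_{iN}s<s\}$ and $\mathbb 1\{e_i\le s\}$ differ only if $\zeta_i$ lies in an interval of length $|\rho_{iN}||s-e_N|$ determined by $e_N$. This has probability $O(|\rho_{iN}|)$: the density of $\zeta_i$ is uniformly bounded when $|\rho_{iN}|\le1/2$, and the claim is trivial otherwise. As $\sum_{i\le n}|\rho_{iN}|\le\sqrt N\lambda$,

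$$\Pi(y_s)=\frac1N\sum_{i=1}^N\mathbb 1\{e_i\le s\}+o_P(N^{-1/2}). \tag{17}$$

For ordinary residuals, the scores are $(M\mathbf Y)_i$, and the comparison becomes $\zeta_i+\rho_{iN}s<s\,b_i/b_N$. The interval lengthens by at most $|s|(v_i+v_N)$, so (17) holds under the additional assumption. Monotonicity holds once $v_N<1$, because (14) then gives $M_{NN}>M_{iN}$.

*Step 2: replacing the nonlinear part by independent terms.* Let $D_i=r_s(e_i)-r_s(\xi_i)$. We have ${\rm Cov}(e_i,\xi_j)=M_{ij}/\sqrt{M_{ii}}$, whose absolute value is at most $|\rho_{ij}|$. Mehler's formula gives $|\mathbb E[D_iD_j]|\le\rho_{ij}^2$ for $i\ne j$.

For the diagonal terms, write $e_i=(\xi_i+\sqrt{v_i}\,\xi')/b_i$, with $\xi'$ standard normal and independent of $\xi_i$. By orthogonality in (13),

$$\mathbb ED_i^2\le\Pr\big[\mathbb 1\{e_i\le s\}\ne\mathbb 1\{\xi_i\le s\}\big]\le(|s|+1)\sqrt{v_i}.$$

With (15), this gives $\mathbb E(\sum_iD_i)^2\le N\bar v+(|s|+1)N\sqrt{\bar v}=o(N)$.

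Let $\ell=N^{-1/2}\sum_ie_i$. From (13), (17) and $\sqrt N(\Phi(s)-t)=u\sqrt V+o(1)$, we obtain

$$\sqrt N\,(\Pi(y_s)-t)=u\sqrt V-\phi(s)\ell+N^{-1/2}\sum_jr_s(\xi_j)+o_P(1). \tag{18}$$

*Step 3: normal limit.* Since $\|b-\mathbf 1\|^2\le N\bar v$ and $M\preceq I$, we have ${\rm Var}\,\ell=b^\top Mb/N=1-m_n+o(1)$. Write $\ell=\sum_ja_j\xi_j+\ell'$, with $\ell'$ Gaussian and independent of the $\xi_j$. Then $\sum_ja_j^2=O(1)$.

Only $O(\sqrt N)$ indices have $|a_j|>N^{-1/4}$. Deleting their terms $r_s(\xi_j)$ changes (18) by $o_P(1)$. The random part that remains is the sum of an independent Gaussian variable and the independent centered terms

$$-\phi(s)a_j\xi_j+N^{-1/2}r_s(\xi_j),\qquad |a_j|\le N^{-1/4}.$$

The third absolute moments of these terms sum to $O(N^{-1/4})$. The total variance is $\phi(s)^2{\rm Var}\,\ell+{\rm Var}\,r_s+o(1)=V+o(1)$. Lyapunov's theorem gives $\Pr[\Pi(y_s)>t]\to\Phi(u)$.

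By monotonicity, $\{C_t<y_s\}\subseteq\{\Pi(y_s)>t\}\subseteq\{C_t\le y_s\}$. Since $y_s-B_t=(s-z)b_N$, $b_N\to1$ and $u$ is arbitrary, (5) follows.

*Step 4: consistency for a fixed model.* The first $d$ features contribute a matrix of rank at most $d$ to $K$. By Weyl's inequality, the eigenvalues of $K$ after the $d$ largest sum to at most $\sum_i\sum_{j>d}\psi_j(X_i)^2$. Therefore

$$\mathbb E\frac{v_N}{1+v_N}=\frac1N\mathbb E\,{\rm tr}\big(K(K+I)^{-1}\big)\le\frac dN+\mathbb E\sum_{j>d}\psi_j(X)^2.$$

Letting $N\to\infty$ and then $d\to\infty$ shows that $v_N\to0$ in probability. The bound $v_N\le k(X_N,X_N)$ gives uniform integrability, so $\varepsilon_n\to0$.

*Step 5: the counterexample.* Let $a=1/(1-\gamma)\in(1,2)$. Take $X\in\{0,1,2,\dots\}$ with $\Pr[X=0]=1/2$ and $\Pr[X=j]=q_j\propto j^{-a}$ for $j\ge1$. Let $k(x,x')=\mathbb 1\{x=x'\ne0\}$ and $\sigma=1$. Then

$$\varepsilon_n=\sum_jq_j\,\mathbb E\frac1{1+{\rm Bin}(n,q_j)}\le\sum_j\min(q_j,1/N)=O(n^{-\gamma}).$$

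Call $i\le n$ a singleton if $X_i\ne0$ appears only once among the training inputs. The number of singletons has mean $\sum_jnq_j(1-q_j)^{n-1}\ge cn^{1-\gamma}$ for some $c>0$. Its variance is $O(n)$ by the Efron–Stein inequality. It therefore exceeds $cn^{1-\gamma}/2$ with probability tending to one.

Condition on $X_N=0$, so that $b_N=1$ and $\rho_{iN}=0$ for $i\le n$. Singletons have $b_i=\sqrt2$, and their $e_i$ are independent given the inputs. Take $t>1/2$, fix $u>0$, and let $s=z-u/\sqrt N$, which is positive for large $N$. With ordinary residuals,

$$\Pi(y_s)\ge\frac1N\sum_{i\le n}\mathbb 1\{e_i<s\}+\frac1N\#\{\text{singletons }i:\ s\le e_i<\sqrt2\,s\}.$$

The first term is $t+O_P(N^{-1/2})$ by (16). With probability tending to one, the second is at least a positive constant times $n^{-\gamma}$, which dominates $N^{-1/2}$. Hence $C_t\le B_t-u/\sqrt N$ with conditional probability tending to one.

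As $u$ is arbitrary, $\sqrt n\,(C_t-B_t)\to-\infty$ in probability given an event of probability $1/2$. The denominator in (5) is bounded, so (5) fails. ∎
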